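\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lra}{\longrightarrow}

\title{Guard Precision and the Survivability of Time-Sensitive Distributed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the progressive timed systems of Kanovich et al., a drone must keep pictures of $n$ points at most $M$ time units old, and its strategy is written into time guards with constants up to $M$. We ask how much freshness is lost when these constants must be small. We consider one controller that sees the state of a finite system and the timestamps of the pictures, and that plays against an adversarial environment. Let $M$ be the best bound achievable by any strategy. Constants up to $\lfloor M/2\rfloor-1$ always suffice to achieve $M$, and this threshold is exact. A controller that only sees the \emph{order} of the timestamps achieves $3M$, whatever the number of points, provided it may discard pictures. The factor $3$ is optimal for every fixed bound on the constants, already with three points. If pictures cannot be discarded, the optimal factor is $n$. With $k\geq1$ spare timestamps, the optimal factor for large $M$ lies between $1+1/(k+1)$ and $1+1/k$. The upper bounds cover the drone grid of Kanovich et al. The lower bounds are proved on general finite systems.
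\end{abstract}

\section{Introduction}

Drones that watch over an area have to hold a recent picture of each point of interest at all times, whatever the wind does. Kanovich et al.~\cite{formats} model such systems by timed Multiset Rewriting (MSR). They single out the class of \emph{progressive timed systems} (PTS) and study \emph{survivability}, the property that all admissible traces meet the goal forever. For facts of bounded size they show that it is PSPACE-complete.

In their running example, the last picture of point $i$ is a fact with timestamp $T_i$, and no picture may become more than $M$ time units old. The strategy of a drone is a table. Each rule is instantiated for every guard
\[
T-T_1=d_1,\ \ldots,\ T-T_n=d_n \qquad (0\le d_i\le M),
\]
where $T$ is the current time. There are thus $(M+1)^n$ guards for each state of the drone, and the drone needs a clock that stays exact over $M$ time units.

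The same paper measures what guards can see. If their constants are at most $D$, they see the \emph{$\delta$-configuration}: the order of the timestamps, and those differences between them that do not exceed $D$. In~\cite{formats} the number $D$ is read off a given specification in order to verify it. We treat it as a design parameter and ask:
\begin{quote}
\emph{How fresh can the pictures be kept if the guards may only use constants up to $D$?}
\end{quote}
At $D=0$ the drone knows which of two pictures is older, and nothing else about time. The obvious strategy is then to fly to the point with the oldest picture, which may lose a factor $n$. Two modest resources turn out to change this. One is permission to \emph{discard} a picture, that is, to leave its timestamp unchanged. The other is a few \emph{markers}, which are facts whose only purpose is to carry a timestamp.

Our results concern one controller in a finite \emph{mission} with an adversarial environment (Section~\ref{sec:msr}). Let $M$ be the best bound that any strategy achieves in the mission. We make three contributions.
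\begin{enumerate}
\item We determine the constants needed to lose nothing (Section~\ref{sec:exact}). Without markers, $D=\lfloor M/2\rfloor-1$ always suffices, and $D=\lfloor M/2\rfloor-2$ does not.

\item We determine the loss for every fixed $D$ when there are no markers (Sections~\ref{sec:order} and~\ref{sec:nomarkers}). This is our main result. The worst-case factor is exactly $3$ if pictures may be discarded, and exactly $n$ if they may not. Both factors are achieved with $D=0$. For one drone on the grid of~\cite{formats}, where taking a picture is a separate action, the factor $3$ is achieved without discarding anything.

\item We determine the value of markers up to one marker (Sections~\ref{sec:order} and~\ref{sec:markers}). With $k\ge1$ markers and $D=0$, the bound $(k+1)\lceil M/k\rceil$ can be achieved. No fixed $D$ gives a worst-case factor below $1+1/(k+1)$.
\end{enumerate}
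The lower bounds use missions built for the purpose, and we do not claim them for the grid. Section~\ref{sec:related} discusses related and future work. The longer proofs are in the appendices.

\section{Timed Multiset Rewriting and Surveillance Missions}
\label{sec:msr}

We recall what we need from~\cite{formats}. A \emph{configuration} is a multiset of facts $F@t$ with timestamps $t\in\mathbb N$. It contains one fact $Time@t$, which the Tick rule replaces by $Time@(t+1)$. An \emph{instantaneous rule} reads some facts, consumes some, and creates facts with timestamps of the form $T+N$. Its guard is a set of constraints $X>Y\pm N$ and $X=Y\pm N$, where $X,Y$ are time variables and $N\in\mathbb N$.

A system is a PTS if every instantaneous rule creates as many facts as it consumes, consumes no fact from the future, and creates at least one fact in the future. Under the \emph{lazy time sampling}, Tick is applied only when no instantaneous rule is applicable. A PTS satisfies \emph{survivability} if it has an infinite lazy trace and no such trace contains a critical configuration.

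We separate what the system can do from the guards that control it. Write $[n]=\{1,\ldots,n\}$.

\begin{definition}
A \emph{mission} $G$ with $n$ points consists of a finite set $V$ of states, an initial state $v_0$, and a nonempty set of \emph{actions} for each state. An action is a nonempty set of \emph{outcomes} $(v',C)$, with $v'\in V$ and $C\subseteq[n]$.
\end{definition}

In each time unit the controller picks an action and the environment picks one of its outcomes $(v',C)$. The system moves to $v'$, and we say that the points of $C$ are \emph{shown} to the camera.

\begin{example}
\label{ex:grid}
Take one drone with the rules of~\cite[Fig.~1]{formats}. A state is a cell of the grid and an energy level. The drone can move to a neighbouring cell or click a point in its own cell, at the cost of one energy unit. It can gain one unit by charging at the base, and we take charging a full battery to leave it full. Each of these rules gives an action. Its outcomes are the effect of the rule and the effects of the wind rules at that cell, which move the drone at no cost. At a windy cell, the wind rules alone form a further action. Only the effect of a click shows a point. An empty battery is modelled by a sink state in which nothing is shown.
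\end{example}

The state is stored in a fact $Dr(v)$, and the last picture of point $i$ in a fact $P(i)@T_i$. There may also be $k\geq0$ \emph{markers} $B(j)@U_j$. The initial configuration consists of $Time@1$, $Dr(v_0)@1$, and all pictures and markers with timestamp $0$. The \emph{age} of point $i$ is $T-T_i$, taken before the instantaneous rule of time $T$ is applied. Ages are therefore at least $1$.

\begin{definition}
The \emph{$D$-view} of a configuration is the collection of truth values of all constraints on $T,T_1,\ldots,T_n,U_1,\ldots,U_k$ with constant $N\le D$.
\end{definition}

Equivalently, the view records each difference of two timestamps, clipped to the interval $[-D-1,D+1]$. It can also be written as the sorted list of the facts together with the \emph{gaps} between neighbours, where gaps above $D$ are replaced by $\infty$. This is the $\delta$-configuration of~\cite{formats,mscs}. We call the gaps above $D$ \emph{hidden}.

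\begin{definition}
A \emph{controller of precision $D$ with $k$ markers} assigns to each state $v$ and $D$-view $\mu$ an action of $v$, a set $K\subseteq[n]$ of points whose pictures are to be kept, and a set $R\subseteq[k]$ of markers to be refreshed. Its camera is \emph{automatic} if $K=[n]$ always. In general the camera is \emph{selective}.
\end{definition}

A controller is a set of rules. For each $v$ and $\mu$, and each outcome $(v',C)$ of the chosen action, take the rule
\[
\begin{array}{l}
Time@T,\ Dr(v)@T,\ P(1)@T_1,\ldots,P(n)@T_n,\ B(1)@U_1,\ldots,B(k)@U_k \mid \mathcal C_\mu\ \lra\\[2pt]
\quad Time@T,\ Dr(v')@(T+1),\ P(1)@T'_1,\ldots,P(n)@T'_n,\ B(1)@U'_1,\ldots,B(k)@U'_k .
\end{array}
\]
Here the guard $\mathcal C_\mu$ defines the view $\mu$. We put $T_i'=T$ for $i\in C\cap K$ and $U_j'=T$ for $j\in R$. The other pictures and markers are only read.

These rules form a PTS whose guards use constants at most $D$. Its lazy traces apply exactly one instantaneous rule per time unit, and we call them \emph{plays}. Nothing is lost by making controllers deterministic, since enabling several choices in one view only adds plays.

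\begin{definition}
The \emph{freshness} $\fr(\sigma)$ of a controller $\sigma$ is the least $M$ for which its PTS satisfies survivability when configurations with some $T>T_i+M$ are critical. Equivalently, it is the supremum of all ages in all plays. The \emph{optimum} $\opt(G)$ is the least $M$ such that some strategy, with access to the whole history, keeps all ages at most $M$.
\end{definition}

We only consider missions with a finite optimum. A strategy that sees the whole history gains nothing from markers or from discarding pictures, so we assume it uses neither.

\begin{proposition}
\label{prop:view}
The $D$-view at time $T+1$ is determined by the $D$-view at time $T$ and the set of pictures and markers that receive the timestamp $T$.
\end{proposition}

\begin{proof}
Differences between unchanged timestamps stay the same. The difference between a new timestamp and an unchanged one is the former difference between $T$ and the latter. The differences between $T$ and the unchanged timestamps grow by one. All of these can be computed after clipping. \qed
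\end{proof}

\section{Programming Drone Behavior with Small Constants}

\subsection{Achieving the Optimum}
\label{sec:exact}

If two age vectors are comparable, the controller need not tell them apart, because it can act as if the pictures were the older ones. This observation makes half of the constants in the table of~\cite{formats} unnecessary.

\begin{theorem}
\label{th:half}
\begin{enumerate}
\item Every mission with optimum $M\ge2$ has a controller of freshness $M$ with precision $\lfloor M/2\rfloor-1$, no markers and an automatic camera.
\item For every $M\ge4$ there is a mission with two points and optimum $M$ in which every controller with precision $\lfloor M/2\rfloor-2$ and no markers has freshness greater than $M$, even with a selective camera.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:half}.

\subsection{Comparing Timestamps Only}
\label{sec:order}

A controller of precision $0$ cannot measure time. It can, however, work through a set of pending points as fast as possible. Since the optimum is $M$, any such set can be cleared within $M$ steps. The difficulty is to recover the set from the order of the timestamps.

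\begin{theorem}
\label{th:upper}
Let $G$ be a mission with $n$ points and optimum $M$. It has controllers of precision $0$ with
\begin{enumerate}
\item no markers, an automatic camera, and freshness at most $nM$;
\item no markers, a selective camera, and freshness at most $3M$;
\item any given number $k\geq1$ of markers, an automatic camera, and freshness at most $(k+1)\lceil M/k\rceil$.
\end{enumerate}
\end{theorem}

The first controller pursues the oldest picture. The second lets the picture of point $n$ act as a marker. Its pending points are the other points whose pictures are not newer than that of $n$. When none is left, it pursues point $n$. It discards all pictures of points that are not pending, and so it needs only the $n-1$ comparisons of $T_i$ with $T_n$. The third controller divides time into phases and stores the last $k$ phase boundaries in its markers. The proof is in Appendix~\ref{app:upper}, which also shows the following.

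\begin{corollary}
\label{cor:grid}
In the missions of Example~\ref{ex:grid}, freshness at most $3\cdot\opt(G)$ is achieved with precision $0$, no markers and an automatic camera.
\end{corollary}

\section{Lower Bounds}

\subsection{Menu Missions}
\label{sec:menu}

All our remaining lower bounds use one family of missions. The environment promises a deadline for each point. It then offers the controller a choice among several promises, one of which continues the previous promise. A strategy with memory simply holds the environment to its word. A controller that cannot recall the promise can be led to renegotiate it.

Fix $n\geq2$, $L\geq2$ and $D\geq0$. A \emph{budget} is a vector in $\{0,\ldots,L\}^n$, and a \emph{menu} is a nonempty set of budgets. A word $w$ of distinct points is \emph{admissible} for a budget $z$ if it contains every point $i$ with $z_i=0$. The budget $z\cdot w$ has entry $L$ at the points of $w$, and entry $z_i-1$ at every other point $i$.

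\begin{definition}
The states of the mission $\U(n,L,D)$ are the menus and the states of one path for each budget $z$ and word $w$ admissible for $z$. The initial state is the menu $\{(L,\ldots,L)\}$. A play proceeds in \emph{rounds} of $q=(n+1)(D+1)+1$ steps.
\begin{enumerate}
\item In the first step the controller picks a budget $z$ from the current menu, and the environment picks a word $w$ admissible for $z$.
\item The play then follows the path of $(z,w)$ for $(n+1)(D+1)$ steps, with a single action in each state. Step $j(D+1)$ of the path shows the $j$-th letter of $w$, if there is one. Nothing else is shown.
\item The outcomes of the last step of the path are all the menus that contain $z\cdot w$.
\end{enumerate}
\end{definition}

Any two pictures are taken more than $D$ time units apart. Every picture taken in a round is more than $D$ time units old when the next round starts.

Fix a controller of precision $D$. Between two rounds, the play is at a \emph{position} $(\mu,x)$. Here $\mu$ is the view at the start of the next round, and $x$ is the budget $z\cdot w$ left by the previous one. The environment may now present any menu containing $x$, and $\mu$ does not depend on that choice. By Proposition~\ref{prop:view}, the position and the later choices of the environment determine all later decisions of the controller.

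We say that a point is \emph{neglected} for $r$ rounds if no picture of it is kept during $r$ consecutive rounds.

\begin{lemma}
\label{lem:menu}
Let $G=\U(n,L,D)$.
\begin{enumerate}
\item From a position $(\mu,x)$, the environment can avoid showing a given point $i$ for $x_i$ rounds.
\item $Lq<\opt(G)\le(L+2)q$.
\item If a point is neglected for $r$ rounds in some play of $\sigma$, then $\fr(\sigma)>\frac{r}{L+2}\opt(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, present singleton menus and show all points except $i$ in each round. Doing so from the start gives $\opt(G)>Lq$. The strategy that always picks the budget left by the previous round sees every point in any $L+1$ consecutive rounds. Hence $\opt(G)\le(L+2)q$. Finally, a point neglected for $r$ rounds reaches an age greater than $rq$. \qed
\end{proof}

\subsection{Controllers without Markers}
\label{sec:nomarkers}

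Fix a controller of precision $D$ with no markers and finite freshness. Once a picture of every point has been kept, the view at the start of a round is just an \emph{order} $\pi$ of the points, which we list oldest first. In this subsection and in Appendix~\ref{app:three}, \emph{reachable} positions are those that occur after that moment in some play.

Call a position \emph{open} if its oldest point has a positive budget. Showing all points in every round eventually leads to a reachable open position with budget $(L,\ldots,L)$. We use the following notation.
\begin{itemize}
\item $\pi^+$ is the order obtained from $\pi$ by moving its oldest point to the end.
\item $e_a$ is the budget with entry $0$ at the point $a$ and $L$ elsewhere.
\item $[\pi]$ is the position with order $\pi$ whose budget is $L$ at the newest point and $L-1$ elsewhere.
\end{itemize}
The budget $e_a$ promises the point $a$ at once, but allows the longest possible wait for all other points.

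\begin{definition}
An order $\pi$ with oldest point $a$ is \emph{hasty} if, in the view $\pi$, the controller picks $e_a$ from the menu $\{x,e_a\}$ for every budget $x$ with $x_a\ge1$.
\end{definition}

\begin{lemma}
\label{lem:hasty}
\begin{enumerate}
\item Let $\pi$ be hasty with oldest point $a$. From any position $(\pi,x)$ with all $x_i\ge m\ge1$, the environment can reach $[\pi^+]$ in at least $m$ rounds that show no point except $a$.
\item Let $(\pi,x)$ be reachable and open, with oldest point $a$. Then there is a hasty order $\rho$ with oldest point $a$ such that $[\rho^+]$ is reachable. If the camera is automatic, one can take $\rho=\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Play $m-1$ rounds with singleton menus and the empty word. The resulting budget $x'$ is positive everywhere. Present $\{x',e_a\}$, so that the controller picks $e_a$, and show only $a$. If the picture is kept, the new position is $[\pi^+]$. Otherwise the order is still $\pi$ and the budget is positive everywhere, so this last round can be repeated. As freshness is finite, the picture is eventually kept.

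(2) For $x_a$ rounds, present singleton menus and show all points except $a$, in their current order. This leads to a position $(\rho,e_a)$ in which $a$ is still the oldest point. If $\rho$ is not hasty, the controller picks $y$ from some menu $\{y,e_a\}$ with $y_a\ge1$. Present that menu, and repeat the procedure with $y$ in place of $x$. The point $a$ is never shown, so after finitely many repetitions $\rho$ is hasty. With an automatic camera, each of these rounds restores the order $\pi$, and so $\rho=\pi$.

From $(\rho,e_a)$, present $\{e_a\}$ and show only $a$. Either the position becomes $[\rho^+]$, or the picture is discarded and the first item applies. \qed
\end{proof}

With an automatic camera every order of a reachable open position is therefore hasty, and the controller is forced to serve the points one at a time.

\begin{theorem}
\label{th:n}
Let $n\ge2$, $L\ge2$, $D\ge0$ and $G=\U(n,L,D)$. Every controller $\sigma$ with precision $D$, no markers and an automatic camera satisfies
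\[
\fr(\sigma)>\frac{n(L-1)-1}{L+2}\,\opt(G).
\]
\end{theorem}

\begin{proof}
Assume that $\fr(\sigma)$ is finite, and start at a reachable position $(\pi,(L,\ldots,L))$. Apply Lemma~\ref{lem:hasty}(1) $n$ times in succession with $m=L-1$. Each order that occurs is hasty by Lemma~\ref{lem:hasty}(2). This takes at least $n(L-1)$ rounds, and the newest point of $\pi$ is shown only in the last of them. Lemma~\ref{lem:menu} gives the bound. \qed
\end{proof}

A selective camera lets the controller influence the order, and hence use it as memory. Theorem~\ref{th:upper} shows that this brings the factor down from $n$ to $3$. The next theorem shows that it cannot go lower.

\begin{theorem}
\label{th:three}
Let $L\ge4$, $D\ge0$ and $G=\U(3,L,D)$. Every controller $\sigma$ with precision $D$ and no markers, even with a selective camera, satisfies
\[
\fr(\sigma)>\Bigl(3-\frac{11}{L+2}\Bigr)\opt(G).
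\]
\end{theorem}

The proof is in Appendix~\ref{app:three}. It first shows that a hasty order cannot be followed by another hasty order. The only way to avoid this is for some point never to be oldest with a positive budget, and that turns out to cost the same factor.

\begin{corollary}
Fix any precision $D$ and allow no markers. The supremum, over all missions, of the least achievable ratio $\fr(\sigma)/\opt(G)$ is exactly $3$ for a selective camera. Over missions with $n$ points, it is exactly $n$ for an automatic camera.
\end{corollary}

The constants may even grow linearly with the optimum. The mission of Theorem~\ref{th:three} has optimum at most $(L+2)(4D+5)$. Fixing $L$ and letting $D$ grow, we find for every $\varepsilon>0$ some $c>0$ and missions with arbitrarily large optimum $M$ in which precision $\lfloor cM\rfloor$ without markers still loses a factor $3-\varepsilon$. By Theorem~\ref{th:half}, precision $\lfloor M/2\rfloor$ loses nothing.

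\subsection{Controllers with Markers}
\label{sec:markers}

Markers can be refreshed while the controller reads a menu, so the preceding argument no longer applies. We count views instead. With $k$ markers, a fixed order of the pictures has $O(n^k)$ views. The points can be divided into $k+2$ consecutive age groups in $\Theta(n^{k+1})$ ways. Many divisions therefore look alike, and the environment can chain their plays together without showing any point.

\begin{theorem}
\label{th:markers}
For all $k\ge1$, $D\ge0$ and $\varepsilon>0$ there are missions $G$ with arbitrarily large optimum in which every controller $\sigma$ with precision $D$ and $k$ markers, even with a selective camera, satisfies
\[
\fr(\sigma)>\Bigl(1+\frac1{k+1}-\varepsilon\Bigr)\opt(G).
\]
\end{theorem}

The proof is in Appendix~\ref{app:markers}. Since $(k+1)\lceil M/k\rceil<(1+1/k)M+k$, Theorems~\ref{th:upper}, \ref{th:three} and~\ref{th:markers} give the following.

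\begin{corollary}
Fix a precision $D$, a type of camera, and $0<\varepsilon<1$. The least number of markers with which freshness $(1+\varepsilon)\opt(G)+O(1)$ is achievable in all missions is $\lceil1/\varepsilon\rceil-1$ or $\lceil1/\varepsilon\rceil$.
\end{corollary}

\section{Related and Future Work}
\label{sec:related}

We have measured what a surveillance controller loses when the constants in its guards are restricted. The table collects the worst-case factors for any fixed precision, as the optimum tends to infinity.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
 & no markers & $k\ge1$ markers\\
\midrule
automatic camera & $n$ & between $1+\frac1{k+1}$ and $1+\frac1k$\\[3pt]
selective camera & $3$ & between $1+\frac1{k+1}$ and $1+\frac1k$\\
\bottomrule
\end{tabular}
\end{center}

The model, the drone example and the use of guards as strategies come from~\cite{formats}, and $\delta$-configurations from the work presented in~\cite{mscs}. The sequel~\cite{sequel} adds further verification problems and keeps the table of exact ages. These papers verify a given set of guards. Ho and Ouaknine~\cite{ho} show that routing one drone under individual deadlines is PSPACE-complete, with no environment and no restriction on strategies. In timed control, fixing the clocks and constants of the controller is a known way to obtain decidability~\cite{dsouza}. We are not aware of earlier bounds on the freshness that such a restriction costs.

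The order of the pictures is the latest appearance record of Gurevich and Harrington~\cite{gh}, and our goal is a bounded version of a generalized B\"uchi condition, as in finitary games~\cite{chh}. In these terms, Theorems~\ref{th:upper} and~\ref{th:n} say that the record alone approximates the optimal bound within exactly a factor $n$. Theorems~\ref{th:upper} and~\ref{th:three} say that the factor becomes exactly $3$ when the player may skip updates of the record.

The closest approximation result is that of Tentrup, Weinert and Zimmermann~\cite{twz}. They obtain a factor $2$ for Prompt-LTL from the alternating colour technique of Kupferman, Piterman and Vardi~\cite{kpv}. Our controller with one marker is that idea applied to timestamps, and the controller with $k$ markers is a direct extension of it. Trade-offs between quality and the number of memory states are studied in~\cite{twz,wz}. There the memory may be organized freely. Here it consists of timestamps, which the environment helps to write, and our lower bounds have to exclude every way of encoding information in them.

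For safety games, Colcombet, Fijalkow and Horn~\cite{cfh} and Bouyer et al.~\cite{bfrv} show that exactly optimal play depends on separating incomparable histories. Theorem~\ref{th:half} is an application of this principle. The principle does not by itself say how much is lost when such histories are merged, and our other lower bounds rely on repeated choices that make the loss accumulate. Letting one player offer a set from which the other must choose is a device used by Ohlmann~\cite{ohlmann} to characterize positional objectives. The menu missions borrow it.

Several questions remain. We have not closed the gap of one marker, so for $k=1$ we only know that the factor lies between $3/2$ and $2$. For precision $cM$, no markers and a selective camera, the factor tends to $3$ as $c\to0$ and equals $1$ for $c\ge1/2$, but we do not know the curve in between. In a menu mission a point can be seen from many states, whereas on the grid it occupies one cell, so the bound of Corollary~\ref{cor:grid} may not be tight. Finally, we have assumed a single controller. Drones that share timestamps but cannot see each other's states call for a separate study.

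\appendix

\section{Precision needed for the optimum (Theorem~\ref{th:half})}
\label{app:half}

\begin{proof}
(1) Let $D=\lfloor M/2\rfloor-1$, so that $M\le2D+3$. We first show that the age vectors in $[M]^n$ with a given $D$-view form a chain in the coordinatewise order.

Such a vector is determined by the sizes of its hidden gaps. Each hidden gap is at least $D+1$, and all gaps together sum to at most $M$. Enlarging a gap raises by the same amount the ages of exactly the points on its older side. If at most one gap is hidden, the vectors therefore form a chain. If at least two are hidden, their total excess over $D+1$ is at most $M-2(D+1)\le1$. Each vector is then either the one in which all hidden gaps equal $D+1$, or arises from that one by enlarging a single hidden gap by $1$. The sets of points on the older sides of the gaps are nested, so these vectors also form a chain.

Let $W$ be the set of pairs $(v,d)\in V\times[M]^n$ from which some strategy keeps all ages at most $M$ forever. It contains the initial pair and is downward closed in $d$. Every pair in $W$ has an action all of whose outcomes lead to $W$.

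In state $v$ and view $\mu$, the controller takes the largest $d^*$ with view $\mu$ and $(v,d^*)\in W$, and plays such an action for $(v,d^*)$. If there is no such $d^*$, it acts arbitrarily. Suppose the true pair $(v,d)$ is in $W$. Then $d\le d^*$, and after any outcome the successor of $d$ is at most the successor of $d^*$. So the play stays in $W$.

(2) Let $D=\lfloor M/2\rfloor-2$, so that $M\ge2D+4$. The mission has two cycles of $M$ steps through a common state $v$.
\begin{itemize}
\item Cycle I shows point 1 in step $1$ and point 2 in step $M-D$.
\item Cycle II shows point 1 in step $2$ and point 2 in step $M-D-1$.
\end{itemize}
At $v$ the controller chooses a cycle. The initial state has one action, whose two outcomes are the first steps of the two cycles. So the environment chooses the first cycle.

The play arrives at $v$ at time $M+1$. If both pictures were kept, the ages are $(M,D+1)$ after cycle I and $(M-1,D+2)$ after cycle II. Repeating the first cycle forever keeps all ages at most $M$, so the optimum is $M$.

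A controller of freshness $M$ must keep both pictures in either case, since otherwise some age is $M+1$ on arrival at $v$. The two age vectors have the same view: point 1 is the older, and both gaps are hidden because $M-D-3\ge D+1$. The controller therefore chooses the same cycle in both cases. But cycle II after cycle I lets point 1 reach age $M+1$, and cycle I after cycle II lets point 2 reach age $M+1$. \qed
\end{proof}

\section{Upper bound proofs (Theorem~\ref{th:upper} and Corollary~\ref{cor:grid})}
\label{app:upper}

Let $\tau$ be a strategy that keeps all ages at most $M$, and let $Z$ be the set of states visited by its plays. Call an action \emph{safe} if all its outcomes lead to $Z$. For $v\in Z$ and $S\subseteq[n]$, let $r(v,S)$ be the least number of steps within which safe actions can force every point of $S$ to be shown. Then
\begin{equation}
\label{eq:rank}
r(v,S)\le M\qquad\text{for all } v\in Z,\ S\subseteq[n].
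\end{equation}
Indeed, continue $\tau$ from a history that ends in $v$. Its actions are safe, and a point not shown during $M$ steps would reach an age of at least $M+1$.

For $S\ne\emptyset$, fix a safe action $\alpha(v,S)$ such that $r(v',S\setminus C)<r(v,S)$ for each of its outcomes $(v',C)$. The first action of a fastest strategy has this property. The controllers below may act arbitrarily in situations that their plays never reach.

\paragraph{Automatic camera, no markers.}
Order the points by timestamp, breaking ties by index, and let $i$ be the first. The controller plays $\alpha(v,\{i\})$. The point $i$ stays first until it is shown. By~(\ref{eq:rank}), the play splits into phases of at most $M$ steps, each ending when the first point is shown.

Consider any point $j$. While $j$ is not shown, the number of points before it never grows, and it drops at the end of every phase. This number is at most $n-1$. So $j$ is shown within $n$ phases, and its age never exceeds $nM$.

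\paragraph{Selective camera, no markers.}
For $n=1$ use the previous controller. For $n\ge2$ put
\[
S=\{i<n: T_i\le T_n\}\ \text{ if this set is nonempty},\qquad S=\{n\}\ \text{ otherwise}.
\]
The controller plays $\alpha(v,S)$ with $K=S$. Initially $S=[n-1]$.

While $S\subseteq[n-1]$, the timestamp $T_n$ does not change. A point of $S$ that is shown gets a timestamp greater than $T_n$ and leaves $S$, and no point enters $S$. When the last one has left, $S$ becomes $\{n\}$. From then on no timestamp changes until point $n$ is shown. That makes $T_n$ the greatest timestamp, and $S$ becomes $[n-1]$ again.

So the play alternates between phases that clear $[n-1]$ and phases that clear $\{n\}$. By~(\ref{eq:rank}), each phase has at most $M$ steps. Every point gets a picture in one of the first two phases, and in every second phase after that. Two consecutive pictures of a point thus lie within three consecutive phases, and all ages are at most $3M$.

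\paragraph{The grid (Corollary~\ref{cor:grid}).}
Enlarge $Z$ by adding all states obtained from its members by raising the energy. A drone with more energy can copy every action of a drone with less energy in the same cell. It is shown the same points, and it remains at least as charged. Hence (\ref{eq:rank}) holds for the enlarged $Z$, and on $Z$ the value $r(v,S)$ does not increase when the energy is raised.

A click of a point outside $S$ has an outcome with the same cell, less energy and $S\setminus C=S$. This outcome either leaves $Z$ or does not lower $r$. So $\alpha(v,S)$ is never such a click. The selective controller is therefore only ever shown points of $S$, and $K=S$ can be replaced by $K=[n]$.

\paragraph{Markers.}
Let $h=\lceil M/k\rceil$. Let $X$ be the set of pairs $(v,\ell)$ such that some play of $\tau$ reaches $v$ with ages $d$ satisfying $\ell_i=\lceil d_i/h\rceil-1$ for all $i$. Then $X\subseteq V\times\{0,\ldots,k-1\}^n$, and $(v_0,\mathbf 0)\in X$.

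Consider the auxiliary game on $V\times\{0,\ldots,k\}^n$ in which an outcome $(v',C)$ changes the state to $v'$ and sets $\ell_i$ to $0$ for $i\in C$. Let $r^+(v,\ell)$ be the least $r\geq1$ such that the controller can force a visit to $X$ after at least one and at most $r$ steps. We claim that
\begin{equation}
\label{eq:phase}
r^+(v,\ell+\mathbf 1)\le h\qquad\text{for all }(v,\ell)\in X .
\end{equation}
To see this, continue $\tau$ for exactly $h$ steps from a history that witnesses $(v,\ell)\in X$. A point that is shown ends with an age between $1$ and $h$. Any other point $i$ ends with age $d_i+h$. The resulting history therefore witnesses that the pair reached from $(v,\ell+\mathbf1)$ is in $X$.

The controller reads from its view the numbers $\ell_i=|\{j:U_j>T_i\}|$.
\begin{itemize}
\item If $(v,\ell)\in X$, it refreshes an oldest marker and puts $\ell'=\ell+\mathbf1$.
\item Otherwise it refreshes no marker and puts $\ell'=\ell$.
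\end{itemize}
It then plays an action such that each outcome leads from $(v,\ell')$ either into $X$ or to a pair with smaller $r^+$.

The numbers read at the next step are those given by the auxiliary game. A point that is shown gets the current time, so its number is $0$. For any other point $i$, a refresh raises the number by exactly one. This is because $\ell_i<k$ at a refresh, so the oldest marker was not newer than the picture of $i$.

By~(\ref{eq:phase}), the refresh times $1=b_1<b_2<\cdots$ are at most $h$ apart. Put $b_j=0$ for $j\le0$. Just before the refresh at time $b_j$, the markers hold $b_{j-k},\ldots,b_{j-1}$. Since $\ell_i<k$, we have $T_i\ge b_{j-k}$ for every $i$. Between the times $b_j$ and $b_{j+1}$, all ages are therefore at most $b_{j+1}-b_{j-k}\le(k+1)h$. \qed

\section{The factor three is optimal (Theorem~\ref{th:three})}
\label{app:three}

\begin{proof}
By Lemma~\ref{lem:menu}, it suffices to find a play in which some point is neglected for $3L-5$ rounds. Suppose there is none. Then freshness is finite, and the notions of Section~\ref{sec:nomarkers} apply. We write orders as words, such as $abc$, oldest point first.

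\smallskip\noindent\emph{Probes.}
Let $\pi$ have oldest point $p$. The \emph{probe} from $[\pi]$ presents singleton menus and shows only $p$ in each round. It stops as soon as the picture is kept, or after $L-2$ rounds. Its words are admissible, since all entries of the budget of $[\pi]$ are at least $L-1$. The course of the probe depends only on $\pi$, and there are two cases.
\begin{itemize}
\item The probe \emph{succeeds} in round $j\le L-2$. It then ends at a position with order $\pi^+$ and all entries of the budget at least $L-1-j\ge1$. The environment could instead stop after $j-1$ rounds, when the budget of $p$ is at least $L-1$, and apply Lemma~\ref{lem:menu}(1). So from $[\pi]$ the point $p$ can be neglected for $L-2+j$ rounds.
\item The probe \emph{fails}. The same argument, applied after $L-2$ rounds, shows that from $[\pi]$ the point $p$ can be neglected for $2L-3$ rounds.
\end{itemize}

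Let $H$ be the set of hasty orders $\pi$ such that $[\pi^+]$ is reachable. Lemma~\ref{lem:hasty}(2) gives:
\begin{quote}
$(*)$ If a reachable open position has oldest point $p$, then $H$ contains an order that starts with $p$.
\end{quote}

\noindent\emph{Step 1: if $\pi\in H$, then $\pi^+$ is not hasty.}
Let $\pi=abc$, and suppose that $bca$ is hasty. The position $[bca]$ is reachable. By Lemma~\ref{lem:hasty}(1), the environment can go from it to $[cab]$ in at least $L-1$ rounds that show only $b$. Consider the probe from $[cab]$.

If the probe fails, then $c$ can be neglected for $(L-1)+(2L-3)=3L-4$ rounds, starting at $[bca]$.

If it succeeds in round $j$, it reaches a position with order $abc$ and all entries at least $L-1-j$. From there the environment does the following.
\begin{enumerate}
\item It goes to $[bca]$ in at least $L-1-j$ rounds that show only $a$. This is possible because $abc$ is hasty.
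\item It goes to $[cab]$ in at least $L-1$ rounds that show only $b$.
\item It has $c$ neglected for $L-2+j$ further rounds.
\end{enumerate}
In total, $c$ is again neglected for at least $3L-4$ rounds. Both cases contradict our assumption.

\smallskip\noindent\emph{Step 2: some point is never the oldest in a reachable open position.}
By $(*)$, the set $H$ is nonempty. Name the points so that $abc\in H$. Then $[bca]$ is reachable and open, so $H$ contains an order that starts with $b$. By Step~1 this order is not $bca$. Hence $bac\in H$.

Now $(cab)^+=abc$ and $(cba)^+=bac$ are both hasty. By Step~1, neither $cab$ nor $cba$ is in $H$. By $(*)$, no reachable open position has oldest point $c$.

\smallskip\noindent\emph{Step 3: the point $a$ can be neglected for $3L-5$ rounds.}
Since $bac\in H$, the position $[acb]$ is reachable. The probe from it must fail, because success would give an open position with order $cba$. So from $[acb]$ the point $a$ can be neglected for $2L-3$ rounds.

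Now start at $[bca]$. Present singleton menus and show one point per round, in the cyclic sequence $b,a,c,b,a,c,\ldots$. All entries of the budget stay at least $L-3\ge1$, and they are at least $L-2$ after each round that shows $c$.

As long as the order is $bca$, the picture of $b$ is discarded, because keeping it would give an open position with order $cab$. Showing $a$ does not change the order. As freshness is finite, a picture of $c$ is eventually kept. This gives a position with order $bac$ and all entries at least $L-2$.

The order $bac$ is hasty. So the environment can go from this position to $[acb]$ in at least $L-2$ rounds that show only $b$. Altogether $a$ is neglected for at least $(L-2)+(2L-3)=3L-5$ rounds, a contradiction. \qed
\end{proof}

\section{Lower bound for markers (Theorem~\ref{th:markers})}
\label{app:markers}

\begin{proof}
Put $s=2^k(2D+3)^{(k+1)^2}$. Choose an integer $h>s$, and put
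\[
L=(k+1)h+s,\qquad g=h-s .
\]
We show that, for all sufficiently large $n$, every controller for $\U(n,L,D)$ with precision $D$ and $k$ markers has a play in which some point is neglected for $L+g=(k+2)h$ rounds. By Lemma~\ref{lem:menu}, its ratio then exceeds $(k+2)h/((k+1)h+s+2)$. As $h$ grows, this tends to $1+1/(k+1)$ and the optimum tends to infinity, which proves the theorem.

Suppose, then, that no point is ever neglected for $L+g$ rounds.

\smallskip\noindent\emph{Honest plays.}
For a budget $x$, define the menu
\[
A(x)=\{x\}\cup\{y: y_p\ge x_p+g\text{ for some point }p\}.
\]
Call a play \emph{honest} if, in each round after the first, the environment presents $A(x)$ for the budget $x$ left by the previous round.

In an honest play the controller always picks $x$. Indeed, if it has done so up to now, each point $p$ has not been shown in the last $L-x_p$ rounds. If it now picks some $y$ with $y_p\ge x_p+g$, the environment can avoid showing $p$ for $y_p$ more rounds. That makes at least $L+g$ rounds in all.

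Moreover, in an honest play a point shown when its budget is $0$ has its picture kept. Otherwise it is neglected in that round and in the $L$ rounds before, and it can be neglected for $L$ more.

\smallskip\noindent\emph{Scenarios.}
A \emph{scenario} is a division of $[n]$ into nonempty consecutive intervals $I_0<I_1<\cdots<I_{k+1}$. There are $\binom{n-1}{k+1}$ scenarios. Put $t=L+2+(k+1)h$.

The play of a scenario is the following honest play of $t+s$ rounds. It shows the points of $I_j$, in increasing order, in the rounds $1+jh$ and $L+2+jh$. All other rounds have the empty word.

The budget of the points of $I_j$ is $L-jh>0$ just before their first showing, and it reaches $0$ just before their second. After round $t$ the budget is the vector $x$ given by
\[
x_p=s+jh\qquad\text{for }p\in I_j .
\]
So all the words are admissible, including those of the last $s$ rounds. Different scenarios give different vectors $x$.

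All pictures of the second showings are kept. After round $t$ the pictures are therefore in the order $1,\ldots,n$. They are more than $D$ apart and more than $D$ old. For $0\le u\le s$, let $(\mu_u,x-u)$ be the position after round $t+u$, where $u$ is subtracted from every entry.

\smallskip\noindent\emph{Counting views.}
Within one scenario, $\mu_u$ is determined by two pieces of data: the set of markers refreshed since round $t$ ended, and the clipped differences among $T,U_1,\ldots,U_k$. The reason is that $T$ and the refreshed markers are more than $D$ later than every picture, while the other markers keep their differences to the pictures. These data take at most $s$ values. Hence $\mu_u=\mu_{u'}$ for some $0\le u<u'\le s$. Fix such a pair, and give the scenario the \emph{colour} $(u,u',\mu_u)$.

Across all scenarios, the views $\mu_u$ take at most $(n+k)^k(D+2)^{2k}$ values. Indeed, such a view is given by the places of the $k$ markers in the sorted list and by the at most $2k$ gaps next to them, all other gaps being hidden. So there are at most
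\[
(s+1)^2(n+k)^k(D+2)^{2k}
\]
colours. This is $O(n^k)$, and neither $L$ nor $g$ depends on $n$. For all $n$ above a threshold independent of the controller, some $N=L+g$ scenarios therefore share a colour $(u,u',\mu)$.

\smallskip\noindent\emph{Chaining the plays.}
List the vectors $x^1,\ldots,x^N$ of these scenarios so that the sums of their entries do not increase. The vectors are distinct, so for each $i<N$ some point $p$ has $x^i_p>x^{i+1}_p$. Then $x^i_p\ge x^{i+1}_p+h$. As $u'-u\le s$, we get
\[
x^i_p-u'\ \ge\ (x^{i+1}_p-u)+g,\qquad\text{and so}\qquad x^i-u'\in A(x^{i+1}-u).
\]

The environment plays the first scenario up to the position $(\mu,x^1-u')$. Whenever it is at $(\mu,x^i-u')$ with $i<N$, it presents the menu $A(x^{i+1}-u)$, which we have just shown to be allowed. The controller now has the same state and the same view as in scenario $i+1$ at the start of round $t+u+1$. By Proposition~\ref{prop:view}, the environment can reproduce the rounds $t+u+1,\ldots,t+u'$ of that scenario. This brings the play to $(\mu,x^{i+1}-u')$.

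Each of the $N$ scenarios contributes at least one round after round $t$, and none of these rounds shows a point. So every point is neglected for at least $N=L+g$ rounds, a contradiction. \qed
\end{proof}

\end{document}
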